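# Cover or explore: efficient and nearly optimal high-probability regret bounds for adversarial linear bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm for adversarial linear bandits over an arbitrary convex body in $\mathbb R^d$ whose regret against an adaptive adversary is $\tilde O(d\sqrt T)$ with high probability. This rate is optimal up to logarithmic factors. The best previous rate for an efficient algorithm was $\tilde O(d^{3/2}\sqrt T)$. Our method is continuous exponential weights with linear bonuses, driven by a convex program that returns either an informative exploration distribution or a cheap bonus.

The guarantee is also data-dependent. For nonnegative losses it becomes $\tilde O(d\sqrt{L^\star}+d^2)$, where $L^\star$ is the loss of the best action, improving the $\tilde O(d^{7/2}\sqrt{L^\star}+d^4)$ bound of Lee, Luo, Wei and Zhang (2020). When the feedback is corrupted with total budget $\Gamma$, the method attains $\tilde O(d\sqrt T+d\Gamma)$ in polynomial time, answering a question of Di and Gu (2026).

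## 1 Introduction

The minimax regret of adversarial linear bandits is $\tilde\Theta(d\sqrt T)$ [9, 8]. Efficient algorithms reach this rate in expectation against a comparator fixed in advance [16, 17]. Such a guarantee allows large regret on a constant fraction of runs. It also fails to control the best action in hindsight when the losses react to the learner.

High-probability bounds remove both weaknesses, but efficient algorithms have paid for them in the dimension. Lee et al. [20] obtained the first general efficient $\sqrt T$ bound, namely $\tilde O(d^{5/2}\nu\sqrt T)$ given a $\nu$-self-concordant barrier, where $\nu=O(d)$ in general. Zimmert and Lattimore [28] reached $d^2\sqrt T$ efficiently and $d\sqrt T$ without regard to computation. The recent convex bandit algorithm of Bakhtiari et al. [4] lowers the efficient rate to $d^{3/2}\sqrt T$.

| High-probability bound, adaptive adversary | Regret, up to logarithms | Polynomial time |
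|---|---|---|
| Lee et al. [20] | $d^{7/2}\sqrt T$ and $d^{7/2}\sqrt{L^\star}+d^4$ | yes |
| Zimmert and Lattimore [28] | $d\sqrt T$ | no |
| Zimmert and Lattimore [28] | $d^2\sqrt T$ | yes |
| Bakhtiari et al. [4] | $d^{3/2}\sqrt T$ | yes |
| Di and Gu [10] | $d\sqrt T+d\Gamma$ | no |
| **Theorem 3.1** | $d\sqrt T$ and $d\sqrt{L^\star}+d^2$ | yes |
| **Theorem 4.1** | $d\sqrt T+d\Gamma$ | yes |

We make three contributions. First, we close the gap between efficient and inefficient algorithms, up to logarithmic factors.

Second, our bound adapts to the data without prior knowledge. It scales with the loss of the best action, or with the error of any sequence of loss predictions. To our knowledge, a high-probability $d\sqrt{L^\star}$ bound was not known even for inefficient algorithms.

Third, the method tolerates corruptions chosen after the action is seen. Di and Gu [10] settled the statistical rate of that problem using an exponentially large discretization, and left efficiency open.

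**Techniques.** We write the estimation error as a slowly growing matrix times a normalized martingale difference. Each increment of the matrix is paired with a linear bonus that dominates its action on a *random* vector, at all comparators at once. A version of Freedman's inequality for seminorms transfers this domination to the actual error, with no union bound over comparators. The main step is a dichotomy: either the learner can explore well without moving its mean, or a bonus of constant cost pays for an increment that doubles the determinant.

**Related work.** Lifting, determinant doubling, and cancelling the comparator's error with a negative regret term all appear in [20]. Linear biases are used in [28]. A monotone matrix envelope is used by Liu et al. [21], who obtain $\tilde O(d^{3/2}\sqrt T+d\Gamma)$ under corruption. Our use of continuous exponential weights with truncation and learned predictions follows Ito et al. [17]; see also [16, 24]. Estimating a loss by correlating it with the perturbation behind the action goes back to [12, 1].

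Gaussian width serves as a computable replacement for union bounds in stochastic bandits [18]. Wei [26] uses adaptive Gaussian perturbations and an optimization oracle to bound pseudo-regret. Sharper high-probability bounds are known for the Euclidean ball [23] and for $m$-sets [3].

**Structure and notation.** Section 2 introduces the bonuses through an example. Section 3 gives the algorithm and the main theorem, and Section 4 treats corruption. All proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_H=\sqrt{v^\top Hv}$, and $\mathrm{sym}(X)=(X+X^\top)/2$. A vector $f$ also denotes the function $f(x)=\langle f,x\rangle$. The simplex is $\Delta_n$ and the all-one vector is $\mathbf 1$. Throughout, $g$ is uniform on the sphere of radius $\sqrt n$ in $\mathbb R^n$, and $G$ is a standard Gaussian vector. The letter $C$ denotes a universal constant that may change from line to line.

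## 2 Linear bonuses: an illustrating example

A bandit algorithm controls its regret on loss estimates $\hat\ell_t$. To control the true regret, it must also bound $\sum_t(\hat\ell_t-\ell_t)(u)$ at a comparator $u\in\Omega$ chosen in hindsight.

Consider $\Omega=\Delta_n$ with sampling distributions $w_t$. Lee et al. [20] keep a threshold above each $1/w_{t,i}$ and reset it to $2/w_{t,i}$ when it is exceeded. Let $A_t$ be the diagonal matrix of thresholds. Then $\xi_t=A_t^{-1}(\hat\ell_t-\ell_t)$ is a bounded martingale difference, and each reset adds to $A_t$ a block $\alpha e_ie_i^\top$ with $\alpha\le 2/w_{t,i}$.

In general, suppose block $B_j$ is added in round $t_j$, so that $A_t=\sum_{j:t_j\le t}B_j$. Exchanging sums gives

$$\sum_t(\hat\ell_t-\ell_t)=\sum_jB_jS_j,\qquad S_j=\sum_{t\ge t_j}\xi_t.\tag{1}$$

Each block is fixed before its martingale $S_j$ starts. We can therefore pay for the blocks one at a time.

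**Definition 2.1.** An affine function $b$ *covers* a matrix $B\in\mathbb R^{n\times n}$ if $b\ge1$ on $\Omega$ and the seminorm

$$\rho_{B,b}(\xi)=\max_{x\in\Omega}\frac{|\langle B\xi,x\rangle|}{b(x)}$$

satisfies $\mathbb E\,\rho_{B,b}(g)\le9$.

On the simplex, $b(x)=1+\alpha x_i$ covers $\alpha e_ie_i^\top$, and it is cheap because $b(w_t)\le3$. On the unit ball, the constant $1$ covers the full-rank block $I/\sqrt n$. The definition thus accommodates blocks of very different ranks.

If $b_j$ covers $B_j$ and $\rho_j=\rho_{B_j,b_j}$, then (1) yields

$$\sum_t(\hat\ell_t-\ell_t)(u)\le\sum_j\rho_j(S_j)\,b_j(u)\qquad\text{for all }u\in\Omega.\tag{2}$$

Giving a multiple of each $b_j$ as a bonus cancels this error, provided we can bound $\rho_j(S_j)$. The next result does so by combining Freedman's inequality with Talagrand's comparison theorem.

**Theorem 2.2.** Let $\rho$ be a seminorm on $\mathbb R^n$, and let $\xi_1,\dots,\xi_T$ be martingale differences with $\|\xi_t\|\le R$. Write $\mathbb E_t$ for expectation given the past. Fix $V>0$ and $\delta\in(0,1/2]$. With probability at least $1-\delta$, if $\sum_t\mathbb E_t[\xi_t\xi_t^\top]\preceq VI$, then

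$$\rho\Big(\sum_t\xi_t\Big)\le C\,\mathbb E[\rho(g)]\sqrt{\big(V+R^2(n+\ln\tfrac1\delta)\big)\ln\tfrac1\delta}.$$

No factor of the dimension multiplies $V$. It remains to find cheap covers on a general convex body.

## 3 Generalization to arbitrary convex bodies

Let $\Omega\subset\mathbb R^d$ be a convex body, given by membership and linear optimization oracles, and let $T\ge2$. In round $t$, the adversary uses the history to choose a linear loss $\ell_t$ with $|\ell_t|\le1$ on $\Omega$. The learner plays $x_t\in\Omega$, and suffers and observes $y_t=\ell_t(x_t)$. The learner may also use a prediction $m_t$ of $\ell_t$, determined by the past, with $|m_t|\le1$ on $\Omega$. By default $m_t=0$.

More generally, we allow $y_t\in[-1,1]$ to be random with conditional mean $\ell_t(x_t)$. This includes combinatorial bandits, where one plays a random vertex with mean $x_t$.

Let $\mathbb E_t$ condition on $\ell_t$ and on everything before the final draw of $x_t$. Define

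$$L^\star=\min_{u\in\Omega}\sum_t\ell_t(u),\qquad \mathrm{Reg}=\sum_ty_t-L^\star,\qquad\overline{\mathrm{Reg}}=\sum_t\mathbb E_t[y_t]-L^\star.$$

We append a coordinate equal to $1$ to every action and set $n=d+1$. We then use a 2-approximate barycentric spanner as the basis of $\mathbb R^n$, which takes polynomially many oracle calls [2]. In these coordinates,

$$\Delta_n\subseteq\Omega\subseteq\{x\in[-2,2]^n:\mathbf 1(x)=1\}.$$

Affine functions on $\Omega$ are now vectors in $\mathbb R^n$. We have $\|x\|\le2\sqrt n$ on $\Omega$ and $\|\ell_t\|\le\sqrt n$. Let $p_\theta$ be the distribution on $\Omega$ with density proportional to $e^{\theta(x)}$, and put

$$\tau=\ln(nT),\qquad\iota=\ln(nT/\delta),\qquad\Lambda=nT.$$

**Issues of the natural bonus.** The variance of the estimate at $u$ is a convex quadratic function of $u$. Adding it to the exponent of $p_\theta$ destroys log-concavity, on which efficient sampling relies. A linear upper bound on the standard deviation preserves log-concavity, but a union bound over comparators then costs an extra $\sqrt d$. Covers avoid both problems.

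**Cover or explore.** Given the current matrix $A$ and mean $w$, consider the convex function

$$F(D,\beta)=\tfrac12\beta(w)+\mathbb E\max_{\omega\in\Omega\cup\{0\}}\langle ADg-\beta,\omega\rangle$$

on the set $\mathcal Z=\{(D,\beta):D\succeq0,\ \operatorname{tr}D=1,\ \|\beta\|\le\Lambda\}$.

If $F(D,\beta)\le2$ at some point, then $\beta+5\cdot\mathbf 1$ is a cheap cover of $AD$. Adding this block to $A$ at least doubles the determinant, because $\det(I+D)\ge1+\operatorname{tr}D=2$. We call this a *purchase*.

Otherwise, a single response $\omega(g)$ does well against every $(D,\beta)$. Doing well against every $\beta$ pins down its mean. Doing well against every $D$ makes it correlated with $g$ in all directions, which is what exploration requires. Algorithm 1 finds one of these two outcomes by online gradient descent. In it, a *design* is a distribution over pairs $(x,s)$, consisting of an action $x\in\Omega$ and a seed $s\in\mathbb R^n$.

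> **Algorithm 1: Probe$(A,w)$**, with sample size $P$
>
> Set $(D_1,\beta_1)=(I/n,0)$ and $K=3n(1+\|A\|)$.
>
> 1. For $i=1,\dots,P$:
>    - Draw a fresh copy $g_i$ of $g$, and find $\omega_i\in\arg\max_{\omega\in\Omega\cup\{0\}}\langle AD_ig_i-\beta_i,\omega\rangle$.
>    - Obtain $(D_{i+1},\beta_{i+1})$ by a projected gradient step on $\mathcal Z$, with step size $3\Lambda/(K\sqrt P)$, for the linear function $f_i(D,\beta)=\frac12\beta(w)+\langle ADg_i-\beta,\omega_i\rangle$.
> 2. Set $J=\frac1P\sum_i\omega_ig_i^\top$, $\ \lambda=\lambda_{\min}(\mathrm{sym}(A^\top J))$ and $\zeta=\frac1P\sum_i\omega_i-\frac w2$.
> 3. If $\lambda-\Lambda\|\zeta\|<1$, return the **purchase** $D=\frac1P\sum_iD_i$, $\ b=5\cdot\mathbf 1+\frac1P\sum_i\beta_i$.
> 4. Otherwise return the following **design**. Pick $i$ uniformly. Output $(\omega_i,g_i)$ with probability $\mathbf 1(\omega_i)/\lambda$, and output $(w,0)$ with the remaining probability.

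**Building the estimator.** The design returned by Probe controls the error at the comparator. A second design, built from samples of $p_\theta$, keeps the update stable. Algorithm 2 mixes the two. Its estimator is linear in the seed rather than in the action, so the normalized error has light tails whatever points the oracle returns.

> **Algorithm 2: Exponential weights with covering bonuses**
>
> The universal constants $\gamma,C_0,C_1$ and the sample size $P=\mathrm{poly}(n,T,\iota)$ are fixed in Appendix B. Start with $Q=n^2\iota$. Each epoch begins with $\theta=0$, $A=I/n$ and $\eta=1/(C_0\tau\sqrt{Q\iota})$. In round $t$:
>
> 1. Set $\theta\leftarrow\theta-\eta m_t$.
> 2. Draw $z_1,\dots,z_P$ independently from $p_\theta$. Let $w=\frac1P\sum_iz_i$ and $\hat H=\frac1P\sum_iz_iz_i^\top$.
> 3. Call Probe$(A,w)$. If it returns a purchase $(D,b)$, set $A\leftarrow A+AD$ and $\theta\leftarrow\theta+\gamma b$, and go back to Step 2. Otherwise, call the returned design $q_1$.
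> 4. Let $q_2$ pick $i$ uniformly and output $z_i$ with seed $\hat H^{-1/2}z_i$. The seed is replaced by $0$ if its norm exceeds $C_1\sqrt n$.
> 5. Let $J_k=\mathbb E_{q_k}[xs^\top]$ and $M=\frac12(J_1J_1^\top+J_2J_2^\top)$. Draw $k\in\{1,2\}$ uniformly and $(x_t,s_t)\sim q_k$. Set $h_t=M^{-1}J_ks_t$.
> 6. Play $x_t$ and observe $y_t$. Set $r_t=y_t-m_t(x_t)$ and $\theta\leftarrow\theta-\eta r_th_t$.
> 7. If the sum of the $r_t^2$ in this epoch exceeds $Q$, double $Q$ and begin a new epoch.

**Theorem 3.1.** Let $\delta\in(0,1/2]$. Algorithm 2 can be implemented with $\mathrm{poly}(d,T,\ln\frac1\delta)$ oracle calls and real arithmetic operations. Against any adaptive adversary, the following hold with probability at least $1-\delta$.

(a) For any predictions,
$$\overline{\mathrm{Reg}}=O\Big(d\tau^2\sqrt{\iota\textstyle\sum_t(y_t-m_t(x_t))^2}+d^2\tau^2\iota\Big).$$

(b) If $m_t=0$ for all $t$, then
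$$\mathrm{Reg}=O\big(d\tau^2\sqrt{T\iota}\big).$$

(c) If moreover $y_t\ge0$ and $\ell_t\ge0$ on $\Omega$ for all $t$, then
$$\mathrm{Reg}=O\big(d\tau^2\sqrt{L^\star\iota}+d^2\tau^4\iota\big).$$

The leading terms in (b) and (c) match the lower bounds of [9] and [17] up to logarithmic factors. Both improve the dimension dependence of [20, Theorem 3.1] for every $\nu\ge1$.

Part (a) also gives a variance bound when $y_t=\ell_t(x_t)$. Following [17], choose $m_t$ by online regression over $\mathcal M=\{m:|m|\le1\text{ on }\Omega\}$. The functions $(y_t-m(x_t))^2$ are $\frac18$-exp-concave on $\mathcal M$, and both their gradients and the diameter of $\mathcal M$ are $O(\sqrt n)$. Online Newton Step therefore has regret $O(n^2\ln T)$ on them [15], so

$$\overline{\mathrm{Reg}}=\tilde O\Big(d\sqrt{\min_{m\in\mathcal M}\textstyle\sum_t\max_{x\in\Omega}(\ell_t(x)-m(x))^2}+d^2\Big).$$

## 4 Generalization to corrupted feedback

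Suppose now that the learner observes $y_t+c_t$, where the adversary chooses $c_t$ after seeing $x_t$ and $y_t$. The corruptions satisfy $\sum_t|c_t|\le\Gamma$ for a known $\Gamma$, and regret is measured on the clean losses. This is the strong corruption model of [21, 10]. We clip observations to $[-1,1]$, which can only decrease $|c_t|$.

The corruption moves the estimate by $c_th_t$. The adversary chooses the scalar $c_t$, but the vector $h_t$ comes from a random seed. The covers that the algorithm already buys therefore absorb this error too.

**Theorem 4.1.** Run Algorithm 2 on the clipped observations with $m_t=0$, $Q=\max\{T,n^2\iota\}$ and $1/\eta=C_0(\tau\sqrt{Q\iota}+\tau^2\Gamma)$. Its running time is polynomial, and with probability at least $1-\delta$,

$$\mathrm{Reg}=O\big(d\tau^2\sqrt{T\iota}+d\tau^3\Gamma\big).$$

Both terms are optimal up to logarithmic factors [9, 5].

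## 5 Conclusions

For adversarial linear bandits, the optimal dependence on the dimension is compatible with polynomial time, high probability, an adaptive adversary and data dependence, all at once. Our cost per round is a large polynomial in $d$ and $T$, far above that of the barrier method in [20]. Reducing this cost and sharpening the logarithmic factors remain open.

## A Omitted details for Section 2

We use two classical results.

*Freedman's inequality* [13]. Scalar martingale differences with $|X_t|\le R$ satisfy
$$\Pr\Big(\big|\textstyle\sum_tX_t\big|\ge a,\ \sum_t\mathbb E_tX_t^2\le V\Big)\le2e^{-a^2/(2V+Ra)}.$$

*Talagrand's comparison theorem* [25, Theorems 8.5.5 and 8.6.1]. Suppose a centered vector $X$ satisfies $\Pr(|\langle v,X\rangle|\ge a)\le2e^{-a^2/\sigma^2}$ for all unit $v$ and all $a>0$. Then for any compact $\mathcal T\ni0$, with probability at least $1-2e^{-a^2}$,
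$$\max_{v\in\mathcal T}\langle v,X\rangle\le C\sigma\Big(\mathbb E\max_{v\in\mathcal T}\langle v,G\rangle+a\max_{v\in\mathcal T}\|v\|\Big).$$

**Proof of Theorem 2.2.** Write $\rho(\xi)=\max_{v\in\mathcal T}\langle v,\xi\rangle$ with $\mathcal T$ compact, convex and symmetric. The vector $G$ has the law of $(\|G\|/\sqrt n)\,g$ with independent factors, and $\mathbb E\|G\|\le\sqrt n$. Hence

$$\sqrt{2/\pi}\,\max_{v\in\mathcal T}\|v\|\le\mathbb E\rho(G)\le\mathbb E\rho(g).\tag{3}$$

Let $S=\sum_t\xi_t$, $\bar n=n+\ln\frac1\delta$ and $\sigma^2=V+R^2\bar n$. Let $\mathcal E$ be the event that the covariance condition holds.

Apply Freedman's inequality with $a=6\sigma\sqrt{\bar n}$ in each direction of a $\frac12$-net of the unit sphere of size at most $5^n$. Since $Ra\le6\sigma^2$, we get

$$\Pr\big(\mathcal E,\ \|S\|>12\sigma\sqrt{\bar n}\big)\le2\cdot5^ne^{-4.5\bar n}\le\delta/2.$$

Let $X=\pm S$, with an independent random sign, on the event $\mathcal E\cap\{\|S\|\le12\sigma\sqrt{\bar n}\}$. Let $X=0$ elsewhere. For a unit vector $v$ and $a\le12\sigma\sqrt{\bar n}$, we have $Ra\le12\sigma^2$, so Freedman's inequality gives

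$$\Pr(|\langle v,X\rangle|\ge a)\le2e^{-a^2/(14\sigma^2)}.$$

For larger $a$ this probability is zero. Talagrand's theorem and (3) now give $\rho(X)\le C\sigma\,\mathbb E[\rho(g)]\sqrt{\ln(1/\delta)}$ with probability at least $1-\delta/2$. A union bound finishes the proof. ∎

Inequality (3) also shows that whenever $b$ covers $B$,

$$\rho_{B,b}(\xi)\le12\|\xi\|.\tag{4}$$

## B Omitted details for Section 3

### B.1 Preliminaries

*Borell's lemma* [6, Section 2.4] provides a universal constant $\kappa\ge1$ such that

$$\mathbb E\exp\big(\rho(Z)/(\kappa\sigma)\big)\le2\tag{5}$$

for every log-concave vector $Z$, every seminorm $\rho$, and every positive $\sigma\ge\mathbb E\rho(Z)$.

For $z\sim p_\theta$, write $\mu=\mathbb Ez$ and $H=\mathbb E[zz^\top]$. The matrix $H$ is invertible because $\Omega\supseteq\Delta_n$, and $\|H\|\le4n$. By (5), the vector $Z=H^{-1/2}z$ satisfies

$$\mathbb E\exp(|\langle v,Z\rangle|/\kappa)\le2\qquad\text{for all unit }v.\tag{6}$$

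The subgaussian vector $Z=g$ also satisfies (6), after enlarging $\kappa$ if necessary.

We set $\gamma=1/(10\kappa)$. The constant $C_1$ is fixed in Lemma B.4. The constant $C_0\ge1$ is chosen last, and no constant $C$ depends on it. Let $N$ be the largest integer with $2^N\le(27n\Lambda(N+1))^n$, so that $N=O(n\tau)$. Finally, set

$$\epsilon=\frac1{2n^2T},\qquad\delta'=\frac{\delta}{20T(N+1)^2},$$

and note that $\ln(1/\delta')=O(\iota)$.

**Lemma B.1.** Let $Z$ satisfy (6), and let $\hat{\mathbb E}$ and $\hat\Pr$ refer to $P$ independent copies of $Z$. If $P\ge\mathrm{poly}(n,T,\iota)$, then with probability at least $1-\delta'$, for all unit $v$ and all $k\in\{1,2,4\}$,

$$\big|\hat{\mathbb E}\langle v,Z\rangle^k-\mathbb E\langle v,Z\rangle^k\big|\le\epsilon,\qquad\hat\Pr\big(|\langle v,Z\rangle|>2\kappa\tau\big)\le\frac1{nT}.$$

*Proof.* Expand $\langle v,Z\rangle^k$ into $n^k$ monomials in the coordinates of $Z$, with coefficients in $[-1,1]$. By (6) and Hölder's inequality, each monomial has $L_p$ norm at most $(Cp)^4$ for $p\ge2$. By the Marcinkiewicz–Zygmund inequality, the error of its empirical mean has $L_p$ norm at most $Cp^{9/2}/\sqrt P$. Markov's inequality with $p=\ln(6n^4/\delta')$ and a union bound over the monomials give the first claim with probability $1-\delta'/2$.

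For the second claim, (6) bounds the true probability by $2e^{-2\tau}\le1/(2nT)$. Half-spaces have VC dimension $n+1$. By the Vapnik–Chervonenkis inequality [14, Chapter 12], with probability $1-\delta'/2$ all their empirical probabilities are accurate to $1/(4nT)$. ∎

A *pass* is one execution of Steps 2 and 3 of Algorithm 2. We call a pass *good* if the conclusion of Lemma B.1 holds for the samples $H^{-1/2}z_i$, it holds for the samples $g_i$, and

$$\frac1P\sum_iF(D_i,\beta_i)\le\lambda-\Lambda\|\zeta\|+1.\tag{7}$$

In a good pass, the cases $k=1,2$ of Lemma B.1 give

$$\|H^{-1/2}(w-\mu)\|\le\epsilon,\qquad\tfrac12H\preceq\hat H\preceq2H.\tag{8}$$

### B.2 Properties of the purchases

**Lemma B.2.** If a good pass returns a purchase $(D,b)$, then $b$ covers $AD$ and $b(\mu)\le10$.

*Proof.* Let $\beta=b-5\cdot\mathbf 1$, and define $\psi(g)=\max_{\omega\in\Omega\cup\{0\}}\langle ADg-\beta,\omega\rangle\ge0$. Convexity of $F$, inequality (7) and the purchase condition give

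$$\tfrac12\beta(w)+\mathbb E\psi=F(D,\beta)\le2.$$

In particular $\beta(w)\le4$. Since $\mathbb Eg=0$, we also have $\mathbb E\psi\ge-\beta(x)$ for every $x\in\Omega$. Using this at $x=w$ in the display gives $\mathbb E\psi\le4$. Hence $\beta\ge-4$ and $b\ge1$ on $\Omega$.

For $x\in\Omega$, it follows that

$$\langle ADg,x\rangle\le\beta(x)+\psi(g)\le(1+\psi(g))\,b(x).$$

Thus $\rho_{AD,b}(g)\le1+\psi(g)+\psi(-g)$, which has mean at most $9$. Finally, (8) gives $\|w-\mu\|\le2\sqrt n\,\epsilon$, so $b(\mu)\le5+\beta(w)+2\Lambda\sqrt n\,\epsilon\le10$. ∎

Within an epoch, let $B_j=AD$ and $b_j$ come from the $j$-th purchase, made in round $t_j$. Put $B_0=I/n$ and $b_0=\mathbf 1$, with $t_0$ the first round of the epoch. Then $b_0$ covers $B_0$, because $|\langle g,x\rangle|\le2n$ on $\Omega$. We write $\rho_j=\rho_{B_j,b_j}$.

**Lemma B.3.** As long as all passes are good, each epoch has at most $N$ purchases, and $A$ is invertible with $\|A\|\le27\sqrt n\Lambda(N+1)$. If $P\ge\mathrm{poly}(n,T,\iota)$, all passes are good with probability at least $1-3T(N+1)\delta'$.

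*Proof.* Since $e_i\in\Omega$, inequality (4) shows that row $i$ of $B_j$ has norm at most $12b_j(e_i)\le12(\Lambda+5)\le27\Lambda$. Each purchase multiplies $\det A$ by $\det(I+D)\ge2$. After $k$ purchases, Hadamard's inequality therefore gives

$$2^kn^{-n}\le\det A\le\big(27\Lambda(k+1)\big)^n.$$

So $A$ is invertible and $k\le N$. The row bounds also give the bound on $\|A\|$.

Now consider a pass preceded only by good passes, so that $K\le\mathrm{poly}(n,T)$. The set $\mathcal Z$ has diameter at most $3\Lambda$, and each $f_i$ has gradient norm at most $K$. The regret bound for online gradient descent [27] gives

$$\frac1P\sum_if_i(D_i,\beta_i)\le\min_{(D,\beta)\in\mathcal Z}\big\{\operatorname{tr}(DJ^\top A)-\beta(\zeta)\big\}+\frac{3\Lambda K}{\sqrt P}=\lambda-\Lambda\|\zeta\|+\frac{3\Lambda K}{\sqrt P}.$$

Given the earlier iterations, $f_i(D_i,\beta_i)$ has mean $F(D_i,\beta_i)$ and absolute value at most $K\Lambda$. By Azuma's inequality, (7) holds with probability $1-\delta'$ once $P\ge36K^2\Lambda^2\ln(1/\delta')$.

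Together with Lemma B.1, this shows that the pass is good with conditional probability at least $1-3\delta'$. The first bad pass, if there is one, is among the first $T(N+1)$ passes. A union bound completes the proof. ∎

For the analysis, we stop the process at the first bad pass. Whether a pass is good is determined before the draw in Step 5, so stopping preserves all martingale properties used below.

### B.3 Properties of the estimator

Let $A_t,\mu_t,H_t$ be the values of $A,\mu,H$ in the last pass of round $t$. Define $\hat\ell_t=m_t+r_th_t$, and note that $|r_t|\le2$.

**Lemma B.4.** In every round of the stopped process:

1. $\mathbb E_t\hat\ell_t=\ell_t$.
2. $|\mathbb E_ty_t-\ell_t(\mu_t)|\le2/T$.
3. $\|h_t\|_{H_t}\le C\sqrt n$ and $\|A_t^{-1}h_t\|\le C\sqrt n$.
4. $\mathbb E_t[r_t^2\langle v,A_t^{-1}h_t\rangle^2]\le C(\tau^2\,\mathbb E_tr_t^2+1/T)$ for all unit $v$.

*Proof.* We drop the index $t$ from the matrices and first prove two lower bounds on $M$.

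*The first design.* We have $J_1=J/\lambda$, so $\mathrm{sym}(A^\top J_1)\succeq I$. For unit $v$, this gives $\|J_1^\top Av\|\ge\langle v,J_1^\top Av\rangle\ge1$. Hence $A^\top MA\succeq I/2$.

*The second design.* Let $\tilde z=\hat H^{-1/2}z$, so that $\hat{\mathbb E}[\tilde z\tilde z^\top]=I$. By (6), (8) and Lemma B.1, $\hat{\mathbb E}\langle v,\tilde z\rangle^4\le C$ for unit $v$. By Markov's inequality, at most a fraction $1/C_1^2$ of the seeds is truncated. With $W=\mathbb E_{q_2}[ss^\top]$, Cauchy–Schwarz gives

$$v^\top(I-W)v\le\sqrt C/C_1.$$

Fix $C_1\ge1$ so that the right side is at most $1/2$. Since $J_2=\hat H^{1/2}W$, we obtain $M\succeq\frac12\hat H^{1/2}W^2\hat H^{1/2}\succeq H/16$.

These two bounds and $\|M^{-1/2}J_k\|\le\sqrt2$ imply

$$\|A^{-1}M^{-1}J_k\|\le2,\qquad\|H^{1/2}M^{-1}J_k\|\le4\sqrt2.\tag{9}$$

*Claim 1.* We have $\mathbb E_t[h_tx_t^\top]=\frac12M^{-1}\sum_kJ_kJ_k^\top=I$, so $\mathbb E_t[r_th_t]=\ell_t-m_t$.

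*Claim 2.* The mean action of $q_2$ is $w$. The mean action of $q_1$ is $w+(\zeta-\mathbf 1(\zeta)w)/\lambda$, and $\|\zeta\|\le\lambda/\Lambda$. The losses of these two means differ by at most $2\sqrt n/\Lambda\le2/T$, and $q_1$ is used with probability $1/2$. Moreover, (8) gives $|\ell_t(w-\mu_t)|\le\epsilon\|\ell_t\|_H\le\epsilon$.

*Claim 3.* This follows from (9), since every seed has norm at most $C_1\sqrt n$.

*Claim 4.* By (8) and (9), if the design $k$ and the uniform index $i$ are drawn, then

$$A^{-1}h_t\in\{0,\ U_1g_i\}\ \text{ for }k=1,\qquad A^{-1}h_t\in\{0,\ U_2H^{-1/2}z_i\}\ \text{ for }k=2.\tag{10}$$

Here $U_1$ and $U_2$ are determined before the draw and have norm at most $3$. By Lemma B.1, $|\langle v,A^{-1}h_t\rangle|$ exceeds $6\kappa\tau$ with probability at most $1/(nT)$. On that event we use Claim 3, which contributes $C/T$ to the expectation. ∎

### B.4 Proof of Theorem 3.1

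Let $u^\star$ be the best action in hindsight, let $\bar u$ be the centroid of $\Omega$, and set $u=(1-\frac1T)u^\star+\frac1T\bar u$. By Lemma B.4(2),

$$\overline{\mathrm{Reg}}\le\sum_{t=1}^T\ell_t(\mu_t-u)+4.$$

Fix an epoch, with parameters $Q$ and $\eta$. Until the final step, sums run over its rounds and its blocks. The restart rule gives $\sum_tr_t^2\le Q+4\le2Q$. We decompose

$$\sum_t\ell_t(\mu_t-u)=\underbrace{\sum_t(\ell_t-\hat\ell_t)(\mu_t-u)}_{\text{Deviation}}+\underbrace{\sum_t\hat\ell_t(\mu_t-u)}_{\text{Reg-Term}}.$$

#### B.4.1 Bounding Deviation

**Lemma B.5.** With probability at least $1-(N+3)\delta'$, we have $\sum_t\mathbb E_tr_t^2\le CQ$ and, simultaneously for all $u\in\Omega$,

$$\text{Deviation}\le C\sqrt{nQ\iota}+C\tau\sqrt{Q\iota}\,\sum_{j\ge0}b_j(u).$$

*Proof.* Membership of a round in the epoch is determined before that round, so all sums below are sums of adapted sequences.

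Any $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Apply this conditionally to $X=r_t^2/4$ and use Markov's inequality. With probability $1-\delta'$,

$$\sum_t\mathbb E_tr_t^2\le2\sum_tr_t^2+8\ln(1/\delta')\le CQ.$$

We work on this event.

*The error at $\mu_t$.* Jensen's inequality gives $|h_t(\mu_t)|\le\|h_t\|_{H_t}\le C\sqrt n$. The martingale differences $(\ell_t-\hat\ell_t)(\mu_t)$ therefore have range $C\sqrt n$ and total conditional variance at most $CnQ$. By Freedman's inequality, their sum is at most $C\sqrt{nQ\iota}$, except with probability $\delta'$.

*The error at $u$.* The vector $\xi_t=A_t^{-1}(\hat\ell_t-\ell_t)$ equals $r_tA_t^{-1}h_t$ minus its conditional mean. Lemma B.4 gives

$$\|\xi_t\|\le C\sqrt n,\qquad\sum_t\mathbb E_t[\xi_t\xi_t^\top]\preceq C\tau^2Q\,I.$$

For each $j\le N$, condition on the history at the moment block $j$ is created, if it ever is. This fixes $\rho_j$, and the subsequent $\xi_t$ remain martingale differences. Since $n(n+\iota)\le2Q$, Theorem 2.2 and Lemma B.2 give $\rho_j(S_j)\le C\tau\sqrt{Q\iota}$, except with probability $\delta'$. A union bound over $j$ and inequality (2) finish the proof. ∎

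#### B.4.2 Bounding Reg-Term

**Lemma B.6.** Suppose $\eta\le1/(C_0\sqrt Q)$ with $C_0$ large enough. For any residuals with $|r_t|\le2$ and $\sum_tr_t^2\le2Q$,

$$\text{Reg-Term}\le\frac{Cn\tau}\eta-\frac\gamma\eta\sum_{j\ge0}b_j(u).$$

*Proof.* Let $\Phi(\theta)=\ln\mathbb E_{x\sim p_0}e^{\theta(x)}$ be the log-partition function, as in [7]. It is convex, its gradient is the mean of $p_\theta$, and

$$\Phi(0)=0,\qquad\Phi(\theta+f)-\Phi(\theta)=\ln\mathbb E_{x\sim p_\theta}e^{f(x)}.$$

We bound its change under each of the three updates.

*Step 1.* By convexity, $\Phi$ increases by at most $-\eta m_t(\mu')$, where $\mu'$ is the mean just after this step. If the round has no purchase, then $\mu'=\mu_t$. In the at most $N$ other rounds, replacing $\mu'$ by $\mu_t$ costs at most $2\eta$.

*Step 3.* By Lemma B.2, $\mathbb E_{p_\theta}|b(x)|=b(\mu)\le10$. By (5) and the choice of $\gamma$, each purchase increases $\Phi$ by at most $\ln2$.

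*Step 6.* For $x\sim p_\theta$, let $Y=-\eta r_th_t(x-\mu_t)$, and put $\sigma=\eta|r_t|\,\|h_t\|_{H_t}$. Then $\mathbb EY=0$ and $\mathbb E|Y|\le\sigma$. Since $\eta\le1/(C_0n)$, Lemma B.4(3) gives $\kappa\sigma\le1$. If $\sigma=0$ then $Y=0$. Otherwise, (5) gives

$$\mathbb Ee^Y\le1+(\kappa\sigma)^2\sum_{k\ge2}\frac{\mathbb E|Y/(\kappa\sigma)|^k}{k!}\le1+\kappa^2\sigma^2.$$

So $\Phi$ increases by at most $-\eta r_th_t(\mu_t)+C\eta^2nr_t^2$.

We now sum these bounds, using $\eta^2Q\le1$ and $N=O(n\tau)$. The final parameter $\theta=-\eta\sum_t\hat\ell_t+\gamma\sum_{j\ge1}b_j$ satisfies

$$\Phi(\theta)\le-\eta\sum_t\hat\ell_t(\mu_t)+Cn\tau.$$

On the other hand, the set $(1-\frac1T)u^\star+\frac1T\Omega$ has $p_0$-measure $T^{-d}$ and centroid $u$. Jensen's inequality on this set gives $\Phi(\theta)\ge\theta(u)-d\ln T$. Combining the two bounds and using $b_0(u)=1$ proves the lemma. ∎

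#### B.4.3 Putting everything together

Choose $C_0$ so large that $\gamma/\eta=\gamma C_0\tau\sqrt{Q\iota}$ exceeds the coefficient of $\sum_jb_j(u)$ in Lemma B.5. Since every $b_j(u)$ is positive, the bonus terms cancel, and the epoch contributes $O(n\tau^2\sqrt{Q\iota})$.

The values of $Q$ double from epoch to epoch, and the last is at most $\max\{n^2\iota,\,2\sum_{t=1}^Tr_t^2\}$. Summing the geometric series proves (a).

Now let $m_t=0$, so that $r_t=y_t$. In each epoch, Freedman's inequality and the variance bound of Lemma B.5 give $\sum_t(y_t-\mathbb E_ty_t)\le C\sqrt{Q\iota}$, except with probability $\delta'$. Therefore

$$\mathrm{Reg}=O\Big(n\tau^2\sqrt{\iota\textstyle\sum_{t=1}^Ty_t^2}+n^2\tau^2\iota\Big).\tag{11}$$

If $T\ge n^2\iota$, then (11) gives (b). If $T<n^2\iota$, then (b) follows from $\mathrm{Reg}\le2T\le2n\sqrt{T\iota}$.

For (c), substitute $\sum_ty_t^2\le\sum_ty_t=L^\star+\mathrm{Reg}$ into (11) and solve the resulting quadratic inequality.

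There are at most $T$ epochs, so the total failure probability is at most $3T(N+1)\delta'+T(N+4)\delta'\le\delta/2$.

#### B.4.4 Running time

We work in the real-arithmetic model, with eigendecomposition and Gaussian sampling as primitives. While all passes are good, there are at most $T(N+1)$ of them. Each uses $P$ optimization calls, $P$ projections onto $\mathcal Z$, and $P$ samples from $p_\theta$. A projection needs one eigendecomposition.

By Lemmas B.3 and B.4(3), $\|A\|$ and $\|h_t\|$ are polynomially bounded, and hence so is $\|\theta\|$. The algorithm switches to a fixed action if one of these bounds fails, if an epoch exceeds $N$ purchases, or if a matrix to be inverted is singular. This can happen only after a bad pass, and it makes the time bound unconditional.

Within its hyperplane, $\Omega$ contains a known ball of radius $1/n$ and has diameter at most $4\sqrt n$. The log-concave distribution $p_\theta$ can therefore be sampled to total variation error $\epsilon'$ in time $\mathrm{poly}(n,\|\theta\|,\ln(1/\epsilon'))$ [22]. Take $\epsilon'=\delta'/P$. The resulting run can be coupled to agree with the exact run except with probability $\delta/2$. This completes the proof of Theorem 3.1. ∎

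## C Omitted details for Section 4

### C.1 A single estimate is covered

We use the theorem of Eldan and Lehec [11], combined with the thin-shell bound of Klartag and Lehec [19]. It states that every isotropic log-concave $Z$ in $\mathbb R^n$, $n\ge2$, and every norm $\rho$ satisfy

$$\mathbb E\rho(Z)\le C\ln(n)\,\mathbb E\rho(G).\tag{12}$$

The inequality extends to seminorms by taking limits.

**Lemma C.1.** If $P\ge\mathrm{poly}(n,T,\iota)$, the following holds except with probability $(2T(N+1)^2+1)\delta'$. In all but $C\iota$ rounds of the stopped process,

$$\max_{j:t_j\le t}\rho_j(A_t^{-1}h_t)\le C\tau^2.$$

*Proof.* Fix a pass and a seminorm $\rho=\rho_j$ created before it.

*A fixed matrix.* Let $\|U\|\le3$. For any matrix $X$, adding an independent Gaussian vector and applying Jensen's inequality gives $\mathbb E\rho(XG)\le\|X\|\,\mathbb E\rho(G)\le9\|X\|$.

The vector $H^{-1/2}z$ has second moment $I$. It can thus be written as $v_0+XZ$, with $\|v_0\|\le1$, $\|X\|\le1$, and $Z$ isotropic and log-concave in $\mathbb R^n$. By (4) and (12), $\mathbb E\rho(UH^{-1/2}z)\le C\ln n$. Then (5) gives

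$$\Pr\big(\rho(UH^{-1/2}z)>C\tau^2\big)\le\frac1{2T(N+1)}.$$

The same bound holds for $\rho(Ug)$. To see this, apply (5) to $\rho(UG)$, and note that $\|G\|\ge\sqrt n/2$ with probability at least $1/2$, independently of the direction of $G$.

*All matrices.* Take an $n^{-1/2}$-net of $\{U:\|U\|\le3\}$ in operator norm, of size at most $(7\sqrt n)^{n^2}$. Apply Hoeffding's inequality and a union bound over the net. Except with probability $2\delta'$, for every net point and for both families of samples, at most a fraction $1/(T(N+1))$ of the samples exceeds the threshold.

By (8), the samples $g_i$ and $H^{-1/2}z_i$ that produce nonzero seeds have norm at most $C\sqrt n$. By (4), replacing $U$ by a nearest net point changes $\rho$ on these samples by at most $C$. So the bound extends to the matrices $U_1,U_2$ in (10), although they depend on the samples.

*All rounds.* Take a union bound over all passes and all $j\le N$, and also stop the process if one of these sample events fails. The last pass of a round makes no purchase, so every block with $t_j\le t$ was created before it. Each round therefore violates the claimed inequality with conditional probability at most $1/T$.

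The number $Y$ of violating rounds satisfies $\mathbb Ee^Y\le(1+\frac{e-1}T)^T\le e^2$. Hence $Y\le C\iota$, except with probability $\delta'$. ∎

### C.2 Proof of Theorem 4.1

Since $Q\ge T$, there is a single epoch. Let $\hat\ell_t=y_th_t$ be the clean estimate, so that the algorithm updates with $\hat\ell_t+c_th_t$. With $u$ as in Appendix B.4,

$$\sum_t\ell_t(\mu_t-u)=\sum_t(\ell_t-\hat\ell_t)(\mu_t-u)+\sum_t(\hat\ell_t+c_th_t)(\mu_t-u)-\sum_tc_th_t(\mu_t)+\sum_tc_th_t(u).$$

Past corruptions affect only the history on which we condition. Lemmas B.1–B.5 therefore hold for the clean residuals $r_t=y_t$, and Lemma B.5 bounds the first sum. Lemma B.6 holds for arbitrary residuals, so it bounds the second. The third sum is at most $C\sqrt n\,\Gamma$ in absolute value, by Lemma B.4(3).

For the fourth sum, expand $A_t$ into its blocks as in (1) and (2):

$$\sum_tc_th_t(u)\le\sum_jb_j(u)\sum_{t\ge t_j}|c_t|\,\rho_j(A_t^{-1}h_t)\le C\big(\tau^2\Gamma+\sqrt n\,\iota\big)\sum_jb_j(u).$$

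The last step uses Lemma C.1. In its exceptional rounds we use $|c_t|\le2$ and $\rho_j(A_t^{-1}h_t)\le C\sqrt n$, which follows from (4) and Lemma B.4(3).

Since $\sqrt n\,\iota\le\sqrt{Q\iota}$, the total positive coefficient of $\sum_jb_j(u)$ is at most $C(\tau\sqrt{Q\iota}+\tau^2\Gamma)$. This is at most $\gamma/\eta$ for $C_0$ large enough, so the bonus terms cancel. Bounding $\sum_t(y_t-\mathbb E_ty_t)$ by Azuma's inequality, we obtain

$$\mathrm{Reg}=O(n\tau/\eta)=O\big(n\tau^2\sqrt{Q\iota}+n\tau^3\Gamma\big).$$

If $T\ge n^2\iota$, then $Q=T$ and this is the claim. Otherwise $\mathrm{Reg}\le2T\le2n\sqrt{T\iota}$. The failure probabilities sum to at most $10T(N+1)^2\delta'=\delta/2$, and the implementation of Appendix B.4.4 applies unchanged. ∎
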